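# SHARP ADAPTIVE ESTIMATION UNDER $L_q$ LOSS FOR HETEROSCEDASTIC NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function is to be recovered from observations with heteroscedastic normal errors and a fixed or random design. It belongs to an $L_p$ Sobolev ball of integer order $m$, with $1<p<\infty$, and the loss is the $q$th power of the $L_q$ norm. Efromovich and Pinsker (1996) found the minimax constant and attained it adaptively for $p=q=2$. We extend their theorem to all $1\le q<p(2m+1)$, the whole range in which the rate $n^{-m/(2m+1)}$ is attainable. The design density and the error variance are assumed positive and Hölder continuous. The normalized minimax risk is shown to converge. Its limit is an explicit functional of these two functions and of the radius, multiplied by a constant $P(m,p,q)$ given by a variational formula. One estimator, which depends only on $q$, attains the limit for all these balls and nuisance functions. It uses a complex-valued form of cross-validation for the $L_q$ loss. The optimal design density is found in closed form.

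*Key words and phrases:* Adaptation, cross-validation, heteroscedastic regression, $L_q$ risk, optimal design, Pinsker constant.

## 1. Introduction

Suppose that the pairs $(Y_i,X_i)$ are observed, where

$$Y_i=f(X_i)+\sigma(X_i)\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

and the errors $\xi_i$ are i.i.d. standard normal and independent of the predictors. A density $h$ on $[0,1]$ generates the predictors in one of two ways: (i) in the fixed design, $\int_0^{X_i}h(x)dx=i/(n+1)$; (ii) in the random design, the $X_i$ are i.i.d. with density $h$. The risk of an estimator $\tilde f$ is $E_f\|\tilde f-f\|_q^q$, where $\|\cdot\|_q$ is the norm of $L_q[0,1]$. Our assumptions are as follows.

**A.** The function $f$ belongs to $\mathcal F(m,p,Q)=\{f:\|f\|_p^p+\|f^{(m)}\|_p^p\le Q\}$, where $m$ is a positive integer, $1<p<\infty$ and $Q>0$. The exponent of the loss satisfies $1\le q<p(2m+1)$.

**B.** The functions $\sigma$ and $h$ are positive on $[0,1]$ and Hölder continuous with some positive exponent. We write $\lambda=\sigma/\sqrt h$.

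Efromovich and Pinsker (1996), building on Pinsker (1980), treated $p=q=2$ with periodic $f$ and with $\sigma$ and $h$ having bounded derivatives. They proved that the minimax risk is asymptotic to

$$P(m)\,Q^{1/(2m+1)}\Big[n^{-1}\int_0^1\lambda^2(x)dx\Big]^{2m/(2m+1)}, \tag{1.2}$$

where $P(m)=(2m+1)^{1/(2m+1)}[m/(\pi(m+1))]^{2m/(2m+1)}$. They also attained (1.2) without knowledge of $m$, $Q$, $\sigma$ or $h$.

Later extensions keep the Hilbert space structure. They allow a variance depending on $f$ (Galtchouk and Pergamenshchikov (2009)) or on auxiliary covariates (Efromovich (2013)), general functions of the $L_2$ error (Tsybakov (1997)), and unbounded domains (Allard and Bölcskei (2026)).

Outside that structure, exact constants are known for the uniform norm on Hölder balls (Korostelev (1993), Donoho (1994)) and for $L_q$ loss on classes of analytic functions (Guerre and Tsybakov (1998)). Exact asymptotics are also known for classes defined through coefficients, where the problem splits into scalar ones; see Donoho and Johnstone (1994, 1998) and, for adaptation under squared loss, Zhang (2005).

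For Sobolev balls under $L_q$ loss with finite $q\ne2$, the results known to us give the order of the risk only. Nemirovski (1985) showed that the rate $n^{-m/(2m+1)}$ is attainable exactly when $q<p(2m+1)$, and that linear estimators miss it when $q>p$. Adaptation of the rate is studied by Lepski, Mammen and Spokoiny (1997) and Juditsky (1997).

Here we obtain the sharp result in this entire range. Set

$$\rho=\frac{q}{p(2m+1)}<1,\qquad r=\frac{q-p\rho}{1-\rho}=\frac{2mpq}{p(2m+1)-q}.$$

We prove that under assumptions A and B the minimax risk is asymptotic to $\Gamma n^{-mq/(2m+1)}$, where

$$\Gamma=P(m,p,q)\,Q^{\rho}\Big[\int_0^1\lambda^r(x)dx\Big]^{1-\rho}. \tag{1.3}$$

We also attain this value by an estimator that does not use $m$, $p$, $Q$, $\sigma$ or $h$. For $p=q=2$ the value is (1.2). For other $p$ and $q$ the factor $P(m,p,q)$ is defined by (2.2) below, and we do not have it in closed form.

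Section 2 contains the lower bound and the optimal design. The adaptive estimator is constructed and analyzed in Section 3. Section 4 gives further information on the constant.

## 2. Minimax Lower Bound

Put $N=N_m=n^{1/(2m+1)}$ and $\delta=\delta_m=N^{-m}=(N/n)^{1/2}$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $f$. For a random function $G$ put $\|G\|_*=(E\|G\|_q^q)^{1/q}$. The *jet* of a function at a point is the vector of its derivatives of orders $0,\dots,m-1$.

If a random function $g$ is estimated from an observation $\mathcal Y$, let $B(g\mid\mathcal Y)=\inf_{\hat g}E\|\hat g(\mathcal Y)-g\|_q^q$ be the Bayes risk. Consider the observation

$$dY(u)=g(u)du+dW(u),\qquad 0\le u\le1, \tag{2.1}$$

where $W$ is a Brownian motion independent of $g$. Define

$$\beta(s)=\sup\{B(g\mid Y):E\|g^{(m)}\|_p^p\le s\},\qquad P(m,p,q)=\limsup_{s\to\infty}s^{-\rho}\beta(s). \tag{2.2}$$

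The supremum is over random functions in the Sobolev space $W_p^m[0,1]$. Thus $\beta$ is a minimax Bayes risk of the kind used by Pinsker (1980) and Donoho and Johnstone (1994). The upper limit is in fact a limit; see Section 4.

Let $\mathcal F_0(m,p,Q)$ consist of the functions in $\mathcal F(m,p,Q)$ whose jets vanish at 0 and 1. These functions are periodic.

**Theorem 2.1.** *Under assumptions* A *and* B *we have $0<P(m,p,q)<\infty$ and, for both designs,*

$$\liminf_{n\to\infty}\ \delta^{-q}\inf_{\tilde f}\sup_{f\in\mathcal F_0(m,p,Q)}E_f\|\tilde f-f\|_q^q\ \ge\ \Gamma. \tag{2.3}$$

*The estimators $\tilde f$ may depend on $m,p,q,Q,\sigma$ and $h$.*

The proof joins together many rescaled copies of a nearly least favorable prior in (2.2). For rescaling arguments with integrated risks see Low (1993). To preserve the constant, the copies must be joined so that none of them carries information about another. We need two lemmas.

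Let $V_l$ be the space of functions that are polynomials of degree less than $m$ on each dyadic interval of level $l$, that is, of length $2^{-l}$. Let $\Pi_l$ be the orthogonal projection onto $V_l$. The complement of $V_l$ in $V_{l+1}$ has an orthonormal basis $\{\psi_{lk}\}$, with $m$ elements on each interval of level $l$, obtained by rescaling $m$ fixed functions (Alpert (1993)). For $1\le\alpha\le\infty$, rescaling and Taylor's formula give

$$\|\Pi_lg\|_\alpha\le C\|g\|_\alpha,\quad \|\Pi_lg\|_\infty\le C2^l\|g\|_1,\quad \|g-\Pi_lg\|_\alpha\le C2^{-lm}\|g^{(m)}\|_\alpha, \tag{2.4}$$

$$\Big\|\sum_kc_k\psi_{lk}\Big\|_\alpha\asymp2^{l(1/2-1/\alpha)}\|(c_k)\|_{\ell_\alpha}. \tag{2.5}$$

Write $\eta_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$. The first lemma is a familiar bound for thresholds that grow with the level; compare Delyon and Juditsky (1996).

**Lemma 2.1.** *Let $q<p(2m+1)$, $\varepsilon>0$ and $j\ge0$. Let $g$ be a random function with coefficients $\theta_{lk}=\langle g,\psi_{lk}\rangle$, and let $z_{lk}$ be random variables. Suppose that*

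$$E\|g^{(m)}\|_p^p\le A(\varepsilon2^{j(m+1/2)})^p,\qquad \Pr(|z_{lk}|>\varepsilon x)\le2e^{-x^2/A}\quad(x>0).$$

*For $a\ge0$ and $l=j+a$ put $e_a=\sum_k[\eta_{a\varepsilon}(\theta_{lk}+z_{lk})-\theta_{lk}]\psi_{lk}$. Then $\|e_a\|_*\le C2^{-ca}\varepsilon2^{j/2}$, where $C$ and $c$ depend only on $m,p,q$ and $A$.*

**Proof.** We have $|\eta_\tau(\theta+z)-\theta|\le\min(|\theta|,2\tau)+2|z|\mathbf 1\{|z|>\tau\}$. Let $p'=\min(p,q)$. By (2.4) and (2.5),

$$\sum_k|\theta_{lk}|^{p'}\le C2^{l-lp'(m+1/2)}\|g^{(m)}\|_p^{p'}.$$

Since $\min(|\theta|,2\tau)^q\le(2\tau)^{q-p'}|\theta|^{p'}$, another use of (2.5) yields

$$E\|e_a\|_q^q\le C(\varepsilon2^{j/2})^q\,2^{aq/2}\big[(1+a)^q2^{-ap'(m+1/2)}+e^{-ca^2}\big].$$

The assertion follows because $q<p'(2m+1)$. ∎

In the model (2.1), take $\varepsilon=1$ and the least $j\ge0$ with $2^{jp(m+1/2)}\ge s$. Estimate $\Pi_jg$ without shrinkage and threshold the higher levels as in the lemma. This gives

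$$\beta(s)\le C(1+s^\rho). \tag{2.6}$$

In the other direction, let $\varphi\ne0$ be smooth and supported in $(0,1)$. Take $g(u)=k^{1/2}\sum_{i<k}\pm\varphi(ku-i)$ with independent random signs. Then $\|g^{(m)}\|_p^p=Ck^{p(m+1/2)}$ and, by rescaling, $B(g\mid Y)=ck^{q/2}$. Hence $P=P(m,p,q)$ is positive and finite.

The second lemma says that a nearly least favorable prior may be chosen with known boundary values.

**Lemma 2.2.** *For every $\epsilon>0$ there are $s>0$ and a random pair $(g,Z)$ with the following properties. The law of $g$ is symmetric, the jets of $g$ at 0 and 1 are functions of $Z$, and*

$$E\|g^{(m)}\|_p^p\le s,\qquad B(g\mid Y,Z)\ge(1-\epsilon)Ps^\rho.$$

*Here $Y$ is given by (2.1) with $W$ independent of $(g,Z)$.*

**Proof.** Fix a large integer $k$. Constants written $C_k$ may depend on $k$; no constant depends on $s_0$ below. There are arbitrarily large $s_0$ and random functions $g_0$ with $E\|g_0^{(m)}\|_p^p\le s_0$ whose Bayes risk in (2.1) is at least $(1-1/k)Ps_0^\rho$. Put $\gamma=(1+1/k)^{-1/2}$ and $g_1=\gamma g_0$. With independent Brownian motions, let

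$$dY_1=g_1du+dW_1,\qquad dZ=g_1du+\sqrt k\,dW_2.$$

By sufficiency, observing $(Y_1,Z)$ is the same as observing $g_1$ in white noise of level $\gamma$. Therefore

$$B(g_1\mid Y_1,Z)\ge\gamma^q(1-1/k)Ps_0^\rho. \tag{2.7}$$

Divide $[0,1/k]$ into $k$ equal intervals. One of them, say $I$, and its mirror image $I'=1-I$ satisfy $E\int_{I\cup I'}|g_1^{(m)}|^p\le s_0/k$. On $[0,1/2]$ let $U$ be the polynomial of degree less than $m$ obtained by projecting $dZ$ onto such polynomials in $L_2(I)$. On $(1/2,1]$ define $U$ in the same way from $I'$.

Take a smooth function $0\le\chi\le1$ that equals 1 between $I$ and $I'$, vanishes to the left of $I$ and to the right of $I'$, and satisfies $|\chi^{(i)}|\le C|I|^{-i}$ for $i\le m$. Set

$$g=\chi g_1+(1-\chi)U.$$

The jets of $g$ at 0 and 1 are those of $U$, so they are functions of $Z$.

On $I$, the function $g_1-U$ is the sum of a Gaussian polynomial, whose law does not depend on $g_1$, and the residual of $g_1$ after polynomial projection. The $i$th derivative of this residual has $L_p(I)$ norm at most $C|I|^{m-i}\|g_1^{(m)}\|_{L_p(I)}$. The same holds on $I'$. Leibniz's rule gives

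$$E\|g^{(m)}\|_p^p\le(1+C/k)s_0+C_k=:s.$$

The pair $(Y,Z)$ can be simulated from $(Y_1,Z)$ by

$$dY=\chi\,dY_1+(1-\chi)U\,du+(1-\chi^2)^{1/2}dW_3 .$$

Thus an estimator of $g$ provides an estimator of $g_1$ on $[1/k,1-1/k]$, where the two functions agree. On each of the two remaining intervals, rescaling (2.6) shows that $g_1$ can be estimated from $Y_1$ with risk at most $Ck^{\rho-1}s_0^\rho+C_k$. By (2.7),

$$B(g\mid Y,Z)\ge\big[\gamma^q(1-1/k)P-Ck^{\rho-1}\big]s_0^\rho-C_k.$$

Since $\rho<1$, the required inequality follows on choosing first $k$ and then $s_0$ large. Finally, multiply $g$ by an independent random sign and include that sign in $Z$. ∎

**Proof of Theorem 2.1.** Take $s$ and $(g,Z)$ from Lemma 2.2. Let $B_M$ be the Bayes risk given $(Y,Z)$ for the truncated loss $\min(\|\hat g-g\|_q^q,M)$. Then

$$B_M\uparrow B(g\mid Y,Z)\quad\text{as }M\to\infty. \tag{2.8}$$

Indeed, the right side is finite by (2.6), so almost every posterior law has a finite $q$th moment. For such a law, approximate minimizers of the truncated expected loss stay bounded as $M\to\infty$, because some ball has mass at least $1/2$. On bounded sets the truncated expected loss converges uniformly. Hence the posterior minima converge, and (2.8) follows by monotone convergence.

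Fix $0<Q'<Q$ and put $c_0=Q'/(s\int\lambda^r)$. Define a positive continuous function $\tau$ by the first of the identities

$$\lambda^p\tau^{-p(m+1/2)}=c_0\lambda^r,\qquad \lambda^q\tau^{-q/2}=c_0^\rho\lambda^r. \tag{2.9}$$

The second follows from the first and the definition of $r$.

Let $z_0=0$, $\ell_i=\tau(z_i)/N$ and $z_{i+1}=z_i+\ell_i$. Retain the intervals $\Delta_i=[z_i,z_{i+1})$ that lie in $[0,1]$. With independent copies $(g_i,Z_i)$ of $(g,Z)$, set

$$F_i(x)=\lambda(z_i)(n\ell_i)^{-1/2}g_i\big((x-z_i)/\ell_i\big),\qquad x\in\Delta_i.$$

Let $F$ have zero jet at 0, with $F^{(m)}=F_i^{(m)}$ on each $\Delta_i$ and $F^{(m)}=0$ elsewhere. Let $G$ be the polynomial of degree less than $2m$ that has the same jets as $F$ at 0 and 1. Our prior is the law of $f=F-G$.

By (2.9), $\|F^{(m)}\|_p^p=c_0\sum_i\ell_i\lambda^r(z_i)\|g_i^{(m)}\|_p^p$. This converges in probability to a number not exceeding $Q'$.

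The values $F^{(m-1)}(z_i)$ are partial sums of $O(N)$ i.i.d. symmetric integrable variables with weights $O(1/N)$. They tend to zero in probability, uniformly in $i$, by the law of large numbers and Lévy's inequality. The oscillation of $F^{(m-1)}$ within any $\Delta_i$ is at most $CN^{-1}\max_i\|g_i^{(m)}\|_1$, which also tends to zero in probability. Hence $F$, its derivatives of orders less than $m$, and the coefficients of $G$ all tend to zero. It follows that

$$\Pr\{f\in\mathcal F_0(m,p,Q)\}\to1. \tag{2.10}$$

Now reveal all the $Z_i$ to the statistician. On $\Delta_i$, the difference $F-F_i$ is a polynomial of degree less than $m$. By induction on $i$, it is determined by the boundary jets of $g_0,\dots,g_i$, and so it is known. The polynomial $G$ is known as well. Consequently the responses outside $\Delta_i$ carry no further information on $g_i$. An estimator $\tilde f$ defines estimators $\tilde g_i$, and (2.9) gives

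$$\delta^{-q}\|\tilde f-f\|_q^q\ge c_0^\rho\sum_i\ell_i\lambda^r(z_i)\min(\|\tilde g_i-g_i\|_q^q,M). \tag{2.11}$$

Let $X_{(1)}\le\dots\le X_{(\nu)}$ be the predictors in $\Delta_i$. Subtract the known function $f-F_i$ from their responses and divide by $\sigma$. The resulting variables are distributed as the normalized increments, over $\nu$ equal intervals, of the process (2.1) with drift

$$g_i^\#(u)=\sqrt\nu\,F_i(X_{(\lceil\nu u\rceil)})/\sigma(X_{(\lceil\nu u\rceil)}).$$

For either design, $\nu/(n\ell_ih(z_i))\to1$ and $\sup_u|(X_{(\lceil\nu u\rceil)}-z_i)/\ell_i-u|\to0$ in probability, uniformly in $i$. Since $g_i$ is continuous, $\|g_i^\#-g_i\|_2\to0$ in the same sense.

The total variation distance between the laws of (2.1) with these two drifts is at most $\min(1,\|g_i^\#-g_i\|_2)$. Therefore each truncated loss in (2.11) has expectation at least $B_M-o(1)$.

The right side of (2.11) is bounded, so by (2.10) restricting it to $f\in\mathcal F_0(m,p,Q)$ changes its expectation by $o(1)$. The left side of (2.3) is thus at least $c_0^\rho B_M\int\lambda^r$. By (2.8) and Lemma 2.2, it is at least $(1-\epsilon)P(Q')^\rho(\int\lambda^r)^{1-\rho}$. Letting $\epsilon\to0$ and $Q'\to Q$ completes the proof. ∎

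**Remark 2.1.** By Hölder's inequality, $\int\sigma^rh^{-r/2}\ge(\int\sigma^{2r/(r+2)})^{(r+2)/2}$. Equality holds only for

$$h^*(x)=\sigma^{2r/(r+2)}(x)\Big/\int_0^1\sigma^{2r/(r+2)}(u)du .$$

So $h^*$ is the design density that minimizes $\Gamma$. For $p=q=2$ this is the rule $h^*\propto\sigma$ of Efromovich and Pinsker (1996). In general the rule depends on the loss and the class. For $m=1$ and $p=2$ it is $h^*\propto\sigma^{4/7}$ under $L_1$ loss and $h^*\propto\sigma^{8/5}$ under $L_4$ loss.

## 3. Sharp Adaptive Estimator

The construction rests on two observations.

First, cut $f$ into pieces of length of order $1/N$ and rescale them. The empirical distribution of the pieces is a prior of the kind allowed in (2.2). Hence a single local rule, applied to all pieces, should attain (1.3). This is the compound decision principle of Robbins (1951), applied to blocks of a signal as in Weissman et al. (2005).

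Second, this rule depends on $f$, so it must be selected from the data with an excess error $o(\delta)$. General selection procedures in $L_q$, such as that of Goldenshluger (2009), lose a constant factor. We use the fact that if $z_1,z_2$ are i.i.d. centered normal and $w$ is entire of exponential type, then

$$E\,w\Big(x+\frac{1+\mathrm i}2z_1+\frac{1-\mathrm i}2z_2\Big)=w(x).$$

Cancelling normal noise by imaginary noise is due to Stefanski (1989). Estimating an $L_q$ norm through a smooth approximation of $|x|^q$ is due to Lepski, Nemirovski and Spokoiny (1999). With two validation samples in the roles of $z_1$ and $z_2$, neither $\sigma$ nor $h$ has to be estimated.

Let $n$ be large. Put $K=\lceil\ln\ln\ln n\rceil$, $R=2^K$ and $b=\lfloor\log_2(n/\ln^4n)\rfloor$. Every fixed power of $R$ is $o(\ln n)$. The dyadic intervals of level $b$ are called *bins*.

Subsample 1 consists of the observations with $i\equiv1\pmod R$, subsample 2 of those with $i\equiv2\pmod R$, and subsample 0 of the rest. For $v=0,1,2$, let $\bar Y_v$ be the step function equal on each bin to the mean response of subsample $v$ in that bin, or to zero if there is none.

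Steps 1–3 are carried out for each order $m=1,\dots,K$, using the spaces $V_l$ of that order. Put $j_m=\lfloor\log_2N_m\rfloor$ and $J=j_m+K$.

**Step 1: fine scales.** For $0\le a\le K$ define

$$H_a=\sum_{l=j_m+a}^{b-1}\sum_k\eta_{(l-j_m)/\sqrt n}\big(\langle\bar Y_0,\psi_{lk}\rangle\big)\psi_{lk}.$$

**Step 2: candidates.** For each $d$ fix a countable set $\mathcal D_d$ of compactly supported Lipschitz maps $[0,1]\times V_d\to V_d$ that is uniformly dense among the continuous compactly supported maps. Enumerate, independently of $n$, all triples $(t,a,\phi)$ with positive integers $t,a$ and $\phi\in\mathcal D_{t+a}$. Of the first $K$ triples, keep those with $t,a\le K$.

For an interval $I$ with left end $x_I$, let $(S_Ig)(u)=(n|I|)^{1/2}g(x_I+|I|u)$ for $0\le u\le1$. Given a triple, put $j=j_m-t$. On each dyadic interval $I$ of level $j$ define the candidate

$$u=\Pi_{j_m+a}\bar Y_0+S_I^{-1}\phi(x_I,y_I)+H_a-H_K,\qquad y_I=S_I(\Pi_{j_m+a}-\Pi_j)\bar Y_0. \tag{3.1}$$

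Add one more candidate $u_0$, the projection of $\bar Y_0$ onto piecewise polynomials of degree at most $m$ on the intervals of level $j_m-K$.

**Step 3: validation.** Let $w_0(x)=\min(|x|,2R)^q$ and $\kappa(z)=\frac3{2\pi}(\sin z/z)^4$. For complex $z$ put $w(z)=\int w_0(x)R^q\kappa(R^q(z-x))dx$. Let $\hat u$ be the first candidate that minimizes

$$\mathrm{CV}(u)=\operatorname{Re}\int_0^1w\Big(\frac{u(x)-\tilde Y(x)}{\delta_m}\Big)dx,\qquad \tilde Y=\Pi_J\Big(\frac{1+\mathrm i}2\bar Y_1+\frac{1-\mathrm i}2\bar Y_2\Big). \tag{3.2}$$

Let $\bar u(x)$ be the point nearest to $\hat u(x)$ in the interval with center $\Pi_J\bar Y_0(x)$ and half-length $R\delta_m$. Set $\hat f_m=\bar u+H_K$.

**Step 4: choice of the order.** We use a comparison in the manner of Lepski (1990). Put $\check f_K=\hat f_K$ and, for $m=K-1,\dots,1$,

$$\check f_m=\begin{cases}\check f_{m+1}&\text{if }\|\check f_{m+1}-\hat f_m\|_q\le2\delta_m/K,\\ \hat f_m&\text{otherwise.}\end{cases} \tag{3.3}$$

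The estimator is $\hat f=\check f_1$. It depends only on the data and on $q$.

**Theorem 3.1.** *Fix $q\ge1$. For all $m,p,Q,\sigma$ and $h$ satisfying assumptions* A *and* B*, and for both designs,*

$$\sup_{f\in\mathcal F(m,p,Q)}E_f\|\hat f-f\|_q^q=P(m,p,q)\,Q^\rho\Big[\int_0^1\Big(\frac{\sigma^2(x)}{h(x)}\Big)^{r/2}dx\Big]^{1-\rho}n^{-mq/(2m+1)}(1+o(1)). \tag{3.4}$$

*The minimax risk over any class between $\mathcal F_0(m,p,Q)$ and $\mathcal F(m,p,Q)$ has the same asymptotics.*

**Remark 3.1.** For the $L_2$ Sobolev balls of Efromovich and Pinsker (1996), the theorem covers every loss with $1\le q<4m+2$. For their squared loss, it gives one estimator that is sharp over all $L_p$ Sobolev balls of integer order with $1<p<\infty$. Periodicity is not required.

**Remark 3.2.** The result is asymptotic. We obtain no rate for the term $o(1)$, and the estimator is not proposed for small samples.

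**Proof of Theorem 3.1.** By Theorem 2.1, only the upper bound in (3.4) is needed. From now on $m$ is the true order, and $\mu\le m$ denotes an order used in Steps 1–3. All bounds are uniform over $f\in\mathcal F(m,p,Q)$. On this class, $\|f^{(m)}\|_1$ and $\|f^{(i)}\|_\infty$ for $i<m$ are bounded.

Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$. By (2.4) and (2.5), $\|\hat f_\mu\|_q\le C(1+\max_i|Y_i|)\ln n$ for $\mu\le m$. By (3.3), the same bound holds for $\hat f$. The Cauchy–Schwarz inequality then shows that negligible events contribute $o(\delta_m^q)$ to the risk.

Put $\alpha_0=1-2/R$ and $\alpha_1=\alpha_2=1/R$. Call the design *regular* if, for each bin $\Delta$ and each $v$, the number of points of subsample $v$ in $\Delta$ is within a factor $1\pm1/\ln n$ of $\alpha_vn2^{-b}h(x_\Delta)$. The fixed design is regular for large $n$. By Bernstein's inequality, the random design fails to be regular with probability at most $Cn\exp(-c\ln^2n/R)$, which is negligible. We condition on a regular design, and all bounds below are uniform over such designs.

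The bin means are then independent normal variables with variances

$$(\alpha_vn)^{-1}2^b\lambda^2(x_\Delta)(1+O(1/\ln n)). \tag{3.5}$$

Consequently

$$\operatorname{Var}\langle\bar Y_v,\psi\rangle\le C\|\psi\|_2^2/(\alpha_vn),\qquad \operatorname{Var}\Pi_l\bar Y_v(x)\le C2^l/(\alpha_vn). \tag{3.6}$$

Let $\bar f_v=E\bar Y_v$. On a bin $\Delta$ we have $|\bar f_v-f|\le\int_\Delta|f'|$. If $m\ge2$, this gives $\|\bar f_v-f\|_\infty\le C2^{-b}$. If $m=1$, Hölder's inequality gives $\|\bar f_v-f\|_q\le C2^{-b\gamma}$, where $\gamma=1-(1/p-1/q)_+$ exceeds $1/3$ because $q<3p$. In both cases $\|\bar f_v-f\|_1\le C2^{-b}$. Therefore

$$\|\bar f_v-f\|_q\le n^{-c}\delta_m,\qquad \|\Pi_l(\bar f_v-f)\|_\infty\le C2^{l-b}\le n^{-1/4}\delta_\mu, \tag{3.7}$$

the second bound holding for each order $\mu\le m$ and all $l\le j_\mu+K$.

We shall repeatedly use the following *averaging bound*. Let $\Xi$ be a random function whose restrictions to the dyadic intervals of some level $l$, with $2^l\ge n^c$, are independent. Suppose that $\sup_xE|\Xi(x)|^k\le n^{o(1)}$ for every $k$. Then $|\int\Xi-E\int\Xi|\le1/\ln n$ outside a negligible event. Indeed, by the Marcinkiewicz–Zygmund inequality the $k$th absolute moment of this difference is at most $2^{-lk/2}n^{o(1)}$ for $k\ge2$.

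The theorem will follow from four relations. For each order $\mu\le m$, outside a negligible event,

$$\|\hat f_\mu-f\|_q\le\min_u\|u-\Pi_Jf\|_q+\|H_K-(f-\Pi_Jf)\|_q+CR^{-1/q}\delta_\mu, \tag{3.8}$$

where the minimum is over the candidates of that order. For each $\mu<m$, outside a negligible event,

$$\|\hat f_\mu-f\|_q\le\delta_\mu/K. \tag{3.9}$$

For the true order $m$,

$$\|H_a-(f-\Pi_{j_m+a}f)\|_*\le C(2^{-ca}+n^{-c})\delta_m,\qquad 0\le a\le K, \tag{3.10}$$

$$\min_u\|u-\Pi_Jf\|_*\le(\Gamma^{1/q}+o(1))\delta_m. \tag{3.11}$$

Indeed, (3.8), (3.10) and (3.11) give $\|\hat f_m-f\|_*\le(\Gamma^{1/q}+o(1))\delta_m$. Suppose that (3.9) holds and that rule (3.3) replaces $\check f_{\mu+1}$ by $\hat f_\mu$ for some $\mu<m$. Then $\|\check f_{\mu+1}-f\|_q>\delta_\mu/K$, so the replacement reduces the error. Thus, outside a negligible event,

$$\|\hat f-f\|_q\le\|\check f_m-f\|_q\le\|\hat f_m-f\|_q+2\delta_m/K,$$

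and (3.4) follows. We now verify (3.8)–(3.11).

**Proof of (3.8).** The kernel $\kappa$ is a probability density with a finite first absolute moment, and its Fourier transform vanishes outside $[-4,4]$. The function $w_0$ has Lipschitz constant $q(2R)^{q-1}$, and $(2R)^q-w_0$ is supported on $[-2R,2R]$. Hence

$$\sup_{x\in\mathbb R}|w(x)-w_0(x)|\le C/R,\qquad w(z)=\int e^{\mathrm i\omega z}\nu(d\omega),$$

where $\nu$ is supported on $[-4R^q,4R^q]$ and has total variation at most $CR^{2q+1}$.

Condition also on subsample 0, so that the candidates are fixed real functions. Put $\zeta=(\Pi_Jf-\tilde Y)/\delta_\mu$. By (3.5)–(3.7), at each $x$,

$$\zeta(x)=\zeta_0+\frac{1+\mathrm i}2z_1+\frac{1-\mathrm i}2z_2.$$

Here $|\zeta_0|\le2n^{-1/4}$, and $z_1,z_2$ are independent centered normal variables whose variances satisfy $v_1,v_2\le CR^2$ and $|v_1-v_2|\le CR^2/\ln n$. Since $((1\pm\mathrm i)/2)^2=\pm\mathrm i/2$,

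$$Ee^{\mathrm i\omega\zeta(x)}=\exp\{\mathrm i\omega\zeta_0-\mathrm i\omega^2(v_1-v_2)/4\}.$$

It follows that, uniformly over real $y$,

$$|Ew(y+\zeta(x))-w(y)|\le R^C/\ln n,\qquad E|w(y+\zeta(x))|^k\le\exp(C_kR^C)=n^{o(1)}.$$

The restrictions of $\zeta$ to the intervals of level $J$ are independent. By the averaging bound, outside a negligible event all of the at most $K+1$ candidates satisfy

$$\Big|\mathrm{CV}(u)-\int_0^1w_0\big((u-\Pi_Jf)/\delta_\mu\big)dx\Big|\le C/R.$$

Therefore

$$\int_0^1w_0\big((\hat u-\Pi_Jf)/\delta_\mu\big)dx\le\delta_\mu^{-q}\min_u\|u-\Pi_Jf\|_q^q+C/R. \tag{3.12}$$

It remains to remove the truncation in $w_0$. Put $z=\Pi_J(\bar Y_0-f)/\delta_\mu$. Where $|z(x)|\le R$, the interval used to define $\bar u(x)$ contains $\Pi_Jf(x)$. Hence, pointwise,

$$\delta_\mu^{-q}|\bar u-\Pi_Jf|^q\le w_0\big((\hat u-\Pi_Jf)/\delta_\mu\big)+|2z|^q\mathbf 1\{|z|>R\}.$$

Given the design alone, $z(x)$ is normal with mean $o(1)$ and variance at most $CR$. So the last term has expectation at most $R^Ce^{-cR}$. By the averaging bound, its integral is at most $1/R$ outside a negligible event. Together with (3.12) and the triangle inequality, this proves (3.8).

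**Proof of (3.9).** Let $\mu<m$. Then $\|f^{(\mu)}\|_\infty$ and $\|f^{(\mu+1)}\|_1$ are bounded, and $\|\bar f_0-f\|_\infty\le C2^{-b}$. We bound the terms in (3.8). By (2.4),

$$\|f-\Pi_Jf\|_\infty\le C\delta_\mu/R.$$

Consider the candidate $u_0$, and let $\ell=2^{K-j_\mu}$ be the length of its intervals. On such an interval $I$, projection of $f$ onto polynomials of degree at most $\mu$ has uniform error at most $C\ell^\mu\int_I|f^{(\mu+1)}|$. Hence

$$\|Eu_0-f\|_q\le C\ell^{\mu+1/q}+C2^{-b}\le n^{-c}\delta_\mu.$$

Also $\operatorname{Var}u_0(x)\le C\delta_\mu^2/R$. The averaging bound gives $\|u_0-f\|_q\le CR^{-1/2}\delta_\mu$ outside a negligible event.

Next, $|\eta_\tau(\theta+z)|\le|\theta|+|z|\mathbf 1\{|z|>\tau\}$ and

$$|\langle\bar f_0,\psi_{lk}\rangle|\le C2^{-l/2}(2^{-l\mu}+2^{-b}).$$

At each point at most $\mu$ basis functions of level $l$ are nonzero, and they are bounded by $C2^{l/2}$. Thus, for every $k\ge1$,

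$$(E|H_K(x)|^k)^{1/k}\le C_k\delta_\mu\sum_{a\ge K}\big(2^{-a\mu}+2^{a/2}e^{-c_ka^2}\big)+Cb2^{-b}\le C_k\delta_\mu/R.$$

The averaging bound gives $\|H_K\|_q\le C\delta_\mu/R$ outside a negligible event. The right side of (3.8) is therefore at most $C(R^{-1/2}+R^{-1/q})\delta_\mu$. Since $R=2^K$, this proves (3.9).

**Proof of (3.10).** Apply Lemma 2.1 with $g=f$, $\varepsilon=n^{-1/2}$, $j=j_m$ and $z_{lk}=\langle\bar Y_0-\bar f_0,\psi_{lk}\rangle$. Its conditions hold by assumption A and (3.6). The errors at levels $j_m+a$ and higher sum to at most $C2^{-ca}\delta_m$.

The estimator $H_a$ involves the coefficients of $\bar f_0$ in place of those of $f$. Because $\eta_\tau$ is 1-Lipschitz, (2.4) and (2.5) show that this changes each level by at most $C\|\bar f_0-f\|_q$. The omitted levels contribute $\|f-\Pi_bf\|_q\le C\|f-\bar f_0\|_q$, since $\bar f_0\in V_b$. There are $O(\ln n)$ levels in $H_a$, so (3.7) yields (3.10).

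**Proof of (3.11).** Take any sequence of sample sizes, functions $f\in\mathcal F(m,p,Q)$ and regular designs along which $\delta^{-1}\min_u\|u-\Pi_Jf\|_*$ tends to a limit $\Lambda\in[0,\infty]$. It suffices to show that $\Lambda^q\le\Gamma$.

*The limiting prior.* Fix $t\ge1$, and put $j=j_m-t$ and $T_n=N2^{-j}\in[2^t,2^{t+1})$. For the dyadic intervals $I$ of level $j$, let $g_I=S_I(f-\Pi_jf)$. These functions are orthogonal to $V_0$, and

$$2^{-j}\sum_I\|g_I^{(m)}\|_p^p\le T_n^{p(m+1/2)}Q.$$

Since $p>1$, the sets $\{g\perp V_0:\|g^{(m)}\|_p\le A\}$ are compact in $C[0,1]$. The empirical distributions of the pairs $(x_I,g_I)$ are therefore tight. Pass to a subsequence along which $T_n\to T$ and these distributions converge weakly to the law of a pair $(X,g)$.

Then $X$ is uniform on $[0,1]$ and $g\perp V_0$. By lower semicontinuity, the function $s(x)=E\{\|g^{(m)}\|_p^p\mid X=x\}$ satisfies

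$$\int_0^1s(x)dx\le T^{p(m+1/2)}Q. \tag{3.13}$$

Let $dY=g\,du+\lambda(X)dW$, with $W$ independent of $(X,g)$, and put $B=B(g\mid X,Y)$. Fix $\epsilon>0$. By (2.2) and (2.6), $\beta(s)\le(P+\epsilon)s^\rho+C_\epsilon$ for all $s$. Condition on $X$ and divide the observation by $\lambda(X)$. Hölder's inequality and (3.13) then give

$$B\le\int_0^1\lambda^q(x)\,\beta\big(s(x)\lambda^{-p}(x)\big)dx\le(P+\epsilon)T^{q/2}Q^\rho\Big[\int_0^1\lambda^r\Big]^{1-\rho}+C'_\epsilon, \tag{3.14}$$

where $C'_\epsilon$ does not depend on $t$.

*A nearly Bayes rule in the list.* Let $y_d$ be the projection of $dY$ onto the complement of $V_0$ in $V_d$. Thus $y_d=\Pi_dg+\lambda(X)\xi_d$, with $\xi_d$ standard normal in that space. We claim that for every sufficiently large $d$ there is $\phi\in\mathcal D_d$ with

$$\|y_d+\phi(X,y_d)-\Pi_dg\|_*\le B^{1/q}+\epsilon. \tag{3.15}$$

Given $X$, the projection of $dY$ onto $V_0$ is independent noise. So there is an estimator $\hat g$, depending only on $X,y_1,y_2,\dots$, with $\|\hat g-g\|_*<B^{1/q}+\epsilon/2$.

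Let $\tilde g_d\in V_d$ be the function of $y_d$ obtained by thresholding levels $0,\dots,d-1$ as in Lemma 2.1, with $j=0$ and $\varepsilon=1$. By that lemma, $\tilde g_d$ converges almost surely in $L_q$ to an estimator $\tilde g$. Moreover $\|\tilde g-g\|_*<\infty$, and $\tilde g_d-\Pi_dg\to\tilde g-g$ in the norm $\|\cdot\|_*$.

In particular $\|\hat g-\tilde g\|_*<\infty$, even if $g$ has no $q$th moment. By martingale convergence and the strong convergence of $\Pi_d$ in $L_q$,

$$D_d=\Pi_dE\{\hat g-\tilde g\mid X,y_d\}\to\hat g-\tilde g$$

in the norm $\|\cdot\|_*$. Hence $\|\tilde g_d+D_d-\Pi_dg\|_*\to\|\hat g-g\|_*$.

Finally, $\tilde g_d+D_d-y_d$ is a $V_d$-valued function of $(X,y_d)$ with a finite $q$th moment. It can be approximated in $\|\cdot\|_*$ by continuous compactly supported maps, and hence by elements of $\mathcal D_d$. This proves (3.15).

*The risk of the corresponding candidate.* Take $a$ large, $d=t+a$, and $\phi$ as in (3.15). For large $n$ the triple $(t,a,\phi)$ defines a candidate $u$. By (3.1), $u-\Pi_Jf=A_1+A_2+A_3$, where

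$$A_1=\Pi_j(\bar Y_0-f),\qquad A_2=H_a-H_K-(\Pi_J-\Pi_{j_m+a})f,$$

and $S_IA_3=y_I+\phi(x_I,y_I)-\Pi_dg_I$ for each $I$.

By (3.6) and (3.7), $\|A_1\|_*\le(C_0T^{-1/2}+o(1))\delta$, where $C_0$ depends only on $m$, $q$ and $\max\lambda$. By (3.10), $\|A_2\|_*\le(C2^{-ca}+o(1))\delta$. A change of variables gives

$$\delta^{-q}E\|A_3\|_q^q=T_n^{-q/2}\,2^{-j}\sum_IE\|y_I+\phi(x_I,y_I)-\Pi_dg_I\|_q^q. \tag{3.16}$$

The vector $y_I-\Pi_dg_I$ is normal in a space of fixed dimension. Its mean tends to zero by (3.7). The number of bins in $I$ tends to infinity and $\alpha_0\to1$, so by (3.5) its covariance differs by $o(1)$ from $\lambda^2(x_I)$ times the identity. Both statements are uniform in $I$.

Since $\phi$ is bounded and Lipschitz, the $I$th expectation in (3.16) equals $\Psi(x_I,g_I)+o(1)$, uniformly in $I$, where

$$\Psi(x,g)=E\big\|\lambda(x)\xi_d+\phi\big(x,\Pi_dg+\lambda(x)\xi_d\big)\big\|_q^q.$$

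The function $\Psi$ is bounded and continuous on $[0,1]\times C[0,1]$. By weak convergence and (3.15), the limit of (3.16) is at most $T^{-q/2}(B^{1/q}+\epsilon)^q$. Letting $a\to\infty$ and then $\epsilon\to0$, we obtain

$$\Lambda\le T^{-1/2}(B^{1/q}+C_0). \tag{3.17}$$

Insert (3.14) into (3.17) and recall that $T\ge2^t$. Letting $t\to\infty$, and then $\epsilon\to0$ in (3.14), gives $\Lambda^q\le\Gamma$. This proves (3.11) and Theorem 3.1. ∎

## 4. Evaluation of the Constant

For the $L_2$ Sobolev balls, the new constant can be compared with Pinsker's.

**Proposition 4.1.** *Let $m,p,q$ be as in assumption* A*, and let $\xi$ be standard normal.*

(i) *The upper limit in (2.2) is a limit.*

(ii) *$P(m,2,2)=P(m)$.*

(iii) *$P(m,2,q)\ge E|\xi|^qP(m)^{q/2}$. If $q\le2$, then also $P(m,2,q)\le P(m)^{q/2}$.*

For example, under $L_1$ loss the constant lies between $(2/\pi)^{1/2}P(m)^{1/2}$ and $P(m)^{1/2}$.

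**Proof.** (i) Take $\sigma=h=1$, the fixed design, and sample sizes $n=2^{k(2m+1)}$. Apply Theorem 2.1 to $\hat f_m$. By (3.8) and (3.10), the sequence in the proof of (3.11) can be chosen with $\Lambda^q\ge PQ^\rho$.

Take $t=1$, so that $T=2$, and put $s=2^{p(m+1/2)}Q$. By (3.13), $B\le\beta(s)$. Then (3.17) gives

$$(Ps^\rho)^{1/q}\le\beta(s)^{1/q}+C_0.$$

Here $Q$ is arbitrary and $C_0$ does not depend on it. Hence $\liminf_{s\to\infty}s^{-\rho}\beta(s)\ge P$.

(ii) For $p=q=2$ and $\sigma=h=1$, both (1.2) and Theorem 3.1 describe the minimax risk over the periodic Sobolev ball. Their constants must agree.

(iii) The upper bound follows from (2.2), part (ii) and Jensen's inequality.

For the lower bound, give $\sqrt2\cos(2\pi ju)$ and $\sqrt2\sin(2\pi ju)$ independent centered normal coefficients of variance $(k/j)^m-1$, for $1\le j\le k$. Then

$$s=E\|g^{(m)}\|_2^2\sim\frac{2m(2\pi)^{2m}k^{2m+1}}{(m+1)(2m+1)}.$$

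In the model (2.1), the posterior law of $g(u)$ is normal at every $u$, with variance

$$v=2\sum_{j\le k}\big(1-(j/k)^m\big)\sim\frac{2mk}{m+1}\sim P(m)s^{1/(2m+1)}.$$

The posterior mean is the Bayes estimator for every $q\ge1$. Hence $\beta(s)\ge E|\xi|^qv^{q/2}$, and the bound follows as $k\to\infty$. ∎

## References

Allard, T. and Bölcskei, H. (2026). Entropy and minimax risk of hypoelliptic pseudodifferential operators. arXiv:2603.23744.

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246-262.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215-228.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145-170.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277-303.

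Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41**, 1542-1568.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6**, 925-942.

Galtchouk, L. and Pergamenshchikov, S. (2009). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. *J. Korean Statist. Soc.* **38**, 305-322.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37**, 542-568.

Guerre, E. and Tsybakov, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probab. Theory Related Fields* **112**, 33-51.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* **6**, 1-25.

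Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737-743.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929-947.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Low, M. G. (1993). Renormalizing upper and lower bounds for integrated risk in the white noise model. *Ann. Statist.* **21**, 577-589.

Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23**, 1-11.

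Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problemy Peredachi Informatsii* **16**(2), 52-68.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 131-148.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**, 4335-4358.

Tsybakov, A. B. (1997). Asymptotically efficient signal estimation in $L_2$ under general loss functions. *Problems Inform. Transmission* **33**, 78-88.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. J. (2005). Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory* **51**, 5-28.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.
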